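\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\kurt}{kurt}
\newcommand{\bias}{\mathrm{bias}}

\title{A Sharp Logarithmic Barrier for Symmetric Single Index Learning on Sets of Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
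\maketitle

\begin{abstract}
Zweig and Bruna proved that gradient flow on a correlation loss lets a DeepSets network recover a direction planted among the power sums of $N$ scalars, up to degree $\sqrt N$. Their proof rests on an input distribution under which power sums have Gaussian moments, and they asked whether similar guarantees hold for sets of vectors.

We determine how far their method extends. For high-dimensional elements the admissible degree drops from $\sqrt N$ to $O(\log N)$, whatever the input distribution and however the features are normalized. Conversely, independent elements allow gradient flow to reach degree $\Omega(\log N)$ in every dimension. For the quadratic link the bounds match: in high dimension, the best achievable error at degree $k\ge2$ is $\Theta(\min\{1,\binom{2k}{k}/N\})$. The lower bound comes from an extremal inequality. As the dimension grows, no random set of $N$ points has power sums of smaller worst-case kurtosis than $N$ independent Gaussian points.
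\end{abstract}

\section{Introduction}

Most proofs that gradient methods learn features begin by choosing an input distribution under which the loss can be computed. For single index models this is the Gaussian measure. Orthogonality of Hermite polynomials turns the loss into a function of one correlation, and the information exponent of the link then sets the time needed to learn~\cite{dh,bgj}.

Zweig and Bruna~\cite{zb} found a counterpart for permutation invariant networks. If $N$ points on the unit circle follow the squared Vandermonde density, their power sums obey a Hermite-like identity. With it, they showed that a DeepSets network~\cite{deepsets} recovers any direction planted among the first $\sqrt N$ power sums. In applications, however, the elements of a set are vectors. They list the restriction to scalars among the limitations of their work, and leave open whether a suitable inner product on multisymmetric power sums would remove it.

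The scalar case suggests that one only needs to find the right distribution, with enough repulsion between the elements to cancel the non-Gaussian terms. We show that in high dimension no such distribution exists, and we identify what can be achieved without one. For elements in $\C^D$, features of degree at most $k$ and information exponent at least two, our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Exact recovery with the loss of~\cite{zb} requires $N\ge\frac12\big(\binom{D+\lfloor k/2\rfloor}{D}-1\big)$, and so does the Hermite-like identity (Theorem~\ref{thm:exact}).
\item If $D\ge6N^2$ and $k\ge2$, every input distribution and every normalization leave an error of order at least $\min\{1,\binom{2k}{k}/N\}$ on some teacher. Once $\binom{2k}{k}\gg N$ and $D\gg N^2$, there is a teacher to which all minimizers of the loss are nearly orthogonal (Theorem~\ref{thm:lower}, which also covers smaller $D$).
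\item With independent elements, randomly initialized gradient flow learns every teacher of degree $k\le c\log N$, where $c$ depends only on the link. For the quadratic link it attains the error in (ii) (Theorem~\ref{thm:learning}).
\end{enumerate}
For the quadratic link, the method therefore breaks down at $k=\log_4N+\frac12\log_4\log N+O(1)$. Our analysis of the flow also gives the exact exponent of the learning time in the scalar setting of~\cite{zb}.

\section{Setup}

\subsection{Notation}

Inner products are linear in the first argument, $a\cdot x=\sum_ia_ix_i$ is the bilinear pairing, and $M^\dagger$ is the conjugate transpose. Matrices and tensors carry the Frobenius norm. The kurtosis of a complex random variable is $\kurt(Y)=\E|Y|^4/(\E|Y|^2)^2$, which equals $2$ for a circular Gaussian. We write $\PP_j$ for the homogeneous polynomials of degree $j$ on $\C^D$, identified with symmetric tensors, and set
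\[
d_j=\dim\PP_j=\binom{D+j-1}{j},\qquad B_j=\binom{2j}{j},\qquad
\Lambda_j=\frac{d_j^2}{d_{2j}}=B_j\prod_{i=0}^{j-1}\frac{D+i}{D+j+i}.
\]
Thus $B_j\asymp4^j/\sqrt j$ and $e^{-j^2/D}B_j\le\Lambda_j\le B_j$. Constants $c_s,C_s>0$ depend only on $s$.

\subsection{Regression Setting and Teacher Function}

An input is a set $X=(x_1,\dots,x_N)$ of points in $\C^D$. Let $\HH_k=\PP_1\oplus\dots\oplus\PP_k$, of dimension $d=\binom{D+k}{D}-1$. Each $h\in\HH_k$ defines a pooled feature
\[
Z_h(X)=\sum_{n=1}^Nh(x_n).
\]
Monomials $h$ give the multisymmetric power sums.

\begin{definition}
A \emph{normalization} is any inner product on $\HH_k$. The \emph{power sum vector} is the element $p(X)\in\HH_k$ such that $Z_h(X)=\ip{h}{p(X)}$ for all $h$.
\end{definition}

The choice in~\cite{zb} is $D=1$, with the monomials $x^j/\sqrt j$ declared orthonormal. The teacher is $f(Z_{h^*})$ for a unit vector $h^*\in\HH_k$ and a polynomial link
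\[
f(z)=\sum_{l=s}^q\frac{\alpha_l}{\sqrt{l!}}z^l .
\]
Here $s$ is the information exponent, and we scale $f$ so that $\alpha_s=1$. We assume $s\ge2$ throughout. We call the link \emph{monomial} if $q=s$, and \emph{quadratic} if $q=s=2$. An \emph{input distribution} is any law of $X$ with $0<\E\|p(X)\|^{2q}<\infty$. Its elements may be arbitrarily dependent, and need not lie on a torus or a sphere.

\subsection{DeepSets Student Function}

As in~\cite{zb}, the student applies the link $z^s/\sqrt{s!}$ to $\sum_iw_i\sum_n\sigma(a_i\cdot x_n)$, and only $w$ is trained. We take $\sigma(z)=\sum_{j=1}^kc_jz^j$ with all $c_j\neq0$. The neurons $x\mapsto\sigma(a\cdot x)$ span $\HH_k$, because rescaling $a$ separates the degrees and powers of linear forms span each $\PP_j$. Hence $d$ neurons with Gaussian weights $a_i$ almost surely form a basis. The student is then $Z_h^s/\sqrt{s!}$, where $h=Aw$ and $A$ is invertible.

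The regularized correlation loss of~\cite{zb} is
\begin{equation}\label{eq:loss}
L(h)=-\frac1{\sqrt{s!}}\re\E\big[Z_h^s\,\overline{f(Z_{h^*})}\big]+\frac12\|h\|^{2s}
=-\re\ip{h^{\otimes s}}{\TT}+\frac12\|h\|^{2s},
\end{equation}
where $\TT=\E[f(Z_{h^*})\,p^{\otimes s}]/\sqrt{s!}$. Define the contraction $\TT[h]$ by $\ip{v}{\TT[h]}=\ip{h^{\otimes(s-1)}\otimes v}{\TT}$. Their gradient flow on $w$, which is preconditioned by $(A^\dagger A)^{-1}$, becomes
\begin{equation}\label{eq:flow}
\dot h=-\tfrac1s\nabla L(h)=\TT[h]-\|h\|^{2s-2}h .
\end{equation}

\subsection{Hermite-like Identity and Bias}

For $D=1$, the Vandermonde distribution and $k,l\le\sqrt N$, it is shown in~\cite{zb} that
\begin{equation}\label{eq:hermite}
\E\big[Z_h^l\,\overline{Z_{h'}}^{\,l'}\big]=\delta_{ll'}\,l!\,\ip{h}{h'}^l .
\end{equation}
This gives $\TT=(h^*)^{\otimes s}$, so that $h^*$ minimizes $L$. For a general distribution, we measure how close to $h^*$ training could possibly come to rest.

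\begin{definition}
A unit vector $u$ is \emph{stationary} for the teacher $h^*$ if $\TT[u]\in\C u$. The \emph{bias} of a link, an input distribution and a normalization is
\[
\bias=\sup_{\|h^*\|=1}\ \min\big\{\|u-h^*\|:\ u\text{ is stationary for }h^*\big\}.
\]
\end{definition}

Stationary vectors form a nonempty closed set that is invariant under phase rotation. So the bias ignores phases and is at most $\sqrt2$. Every nonzero critical point of $L$ points in a stationary direction. The same holds if the regularizer is replaced by another smooth function of $\|h\|$, or by the constraint $\|h\|=1$. A lower bound on the bias therefore holds regardless of initialization, preconditioning and running time.

Our first observation is that recovery forces a version of~\eqref{eq:hermite}. Let $K(h)=\E|Z_h|^{2s}$, let $K_-$ and $K_+$ be its extreme values on the unit sphere, and put
\[
\lambda=(K_-/K_+)^{1/2s}\in[0,1].
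\]
The identity with $l=l'=s$ implies $\lambda=1$.

\begin{proposition}\label{prop:bias}
For the monomial link, $\bias\ge(1-\lambda^{2s})/(\pi s^2)$.
\end{proposition}

\section{Related Work}

\subsection{Single Index Learning}

Correlation losses and the information exponent are central to the Gaussian theory~\cite{dh,bgj,dngl}, which has been extended to spherical and nearly Gaussian inputs~\cite{bpz}. In classical regression, consistency of such estimators is tied to spherical symmetry of the covariates~\cite{liduan,eaton}. Proposition~\ref{prop:bias} is a quantitative, single-moment form of that idea.

Bruna~\cite{bruna} studies a multiscale model whose population tensor is a perturbed spike, and controls the perturbation near initialization by an Edgeworth expansion. Guarantees for the tensor power method allow perturbations of operator norm $O(d^{-1/2})$~\cite{wa}. Our perturbation need not shrink with $d$. We can tolerate it because it is small in Frobenius norm and the correlation is holomorphic in $h$.

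\subsection{Symmetric Neural Networks}

The closest work is~\cite{zb}, from which we take the model, the loss and the flow. In an earlier paper~\cite{zbsep}, the same authors made certain products of multisymmetric power sums orthogonal under a \emph{difference} of two expectations. They then applied a rank argument to bound the width of a DeepSets network. We work with genuine input distributions, and the rank in our argument is limited by the size of the set, so extra neurons in $\HH_k$ do not help. Feature learning with tied weights and data augmentation is studied in~\cite{waber}. We know of no earlier guarantee or lower bound for the model of~\cite{zb} with vector elements.

\subsection{Random Tensors of Low Rank}

The power sums of degree $j$ are the entries of $\sum_nx_n^{\otimes j}$. For a single rank-one term, exponential growth of fourth moments follows from the Welch bound~\cite{welch}, and it is a known obstacle to Kronecker sketching~\cite{ma}. Central limit theorems for sums of \emph{independent} terms are studied in~\cite{dk}. Our setting allows dependent terms, which may cancel, and an arbitrary covariance.

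We use several known tools and reprove the forms we need. Fourth moments of a Gaussian chaos are sums of squared contractions~\cite{np}. Low rank forces high purity, which separates weakly entangled states from random ones~\cite{pseudo}. The operator bound~\eqref{eq:schmidt} is the Schmidt number criterion of~\cite{th}. Lemma~\ref{lem:scaling} is an instance of Kempf--Ness scaling~\cite{kn}, and Lemma~\ref{lem:tilt}(ii) is a change of density in the manner of Maurey~\cite{maurey}.

\section{The Limits of Recovery with Gradient Flow}

\subsection{Independent Elements are Extremal}

Let $y_1,\dots,y_N$ be independent standard complex Gaussian vectors. Each $(u\cdot y_n)^j$ is circular with kurtosis $B_j$, so their sum has kurtosis $2+(B_j-2)/N$. For scalars, the Vandermonde distribution removes the excess over $2$ entirely when $j\le N/2$. In high dimension, no distribution removes any fixed fraction of it.

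\begin{theorem}\label{thm:kurtosis}
Let $j\ge2$, and let $y_1,\dots,y_N\in\C^m$ have an arbitrary joint law. Suppose that $P(u)=\sum_n(u\cdot y_n)^j$ satisfies $0<\E|P(u)|^4<\infty$ for all $u\ne0$. Then
\[
\sup_{u\neq0}\ \kurt P(u)\ \ge\ \frac{2+(B_j-2)/N}{1+B_jN/m}.
\]
\end{theorem}

The bound is attained in the limit $m\to\infty$. The proof, in Appendix~\ref{app:kurtosis}, averages over a Gaussian direction $u$ in a carefully chosen basis and uses the rank constraint twice. Low rank makes the fourth moment large. After the change of basis, it also keeps the variance of $P(u)$ nearly constant in $u$.

\subsection{Provable Failure}

We begin with exact recovery.

\begin{theorem}\label{thm:exact}
Let $k\ge2$. If the bias is zero for some link, input distribution and normalization, or if~\eqref{eq:hermite} holds on $\HH_k$ with $l=l'=s$, then
\[
N\ge\frac12\left(\binom{D+\lfloor k/2\rfloor}{D}-1\right).
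\]
Conversely, if $N\ge\binom{D+k}{D}-1$, then every normalization admits an input distribution satisfying~\eqref{eq:hermite} on $\HH_k$ for all $l,l'$.
\end{theorem}

Even quadratic features thus rule out exact recovery when $D>2N$. The next theorem, our main result, shows that approximate recovery is limited as well. The case to keep in mind is $r=1$, $j=k$ and $m=D$.

\begin{theorem}\label{thm:lower}
Consider the monomial link. Let $r\ge1$ and $j\ge2$ be integers with $jr\le k$, and put $m=\binom{D+r}{D}-1$. The following hold for every input distribution and every normalization.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge6N^2$, then $\bias\ge c_s\min\{1,B_j/N\}$.
\item Let $\theta=N/B_j+N^2/m$. Then $\bias\ge(1-s^2\theta)/(\pi s^2)$, and there is a unit $h^*$ for which every global minimizer $\hat h$ of $L$ satisfies
\[
|\ip{\hat h}{h^*}|\le C_s\,\theta^{1/12}\,\|\hat h\| .
\]
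\item If the normalization is invariant under unitary maps of $\C^D$, then (ii) also holds with $\theta=N/\Lambda_k$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $j=\lceil\log_2N\rceil$ in (i), so that $B_j\ge N$. If $D\ge N^a$ for a fixed $a>0$, a bounded $r$ suffices, and the bias is bounded below at some $k=O(\log N)$. If $D$ is fixed, this happens at some $k=O(N^{2/D}\log N)$. The degree $\sqrt N$ of~\cite{zb} is therefore out of reach, even approximately, for elements of $\C^5$.
\end{remark}

\subsection{Provable Learning}

We now give an example that meets these bounds. Let $x_1,\dots,x_N$ be independent with the uniform law $\mu$ on the unit sphere of $\C^D$, and normalize by $\|h\|^2=N\int|h|^2\,d\mu$. We call this the \emph{independent model}. Let $R$ be any of the following values that applies:
\begin{equation}\label{eq:R}
R=(2q)^k\ \text{ always},\qquad R=12\Lambda_k\ \text{ if }q=2\text{ and }D\ge k,\qquad R=k\ \text{ if }D=1.
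\end{equation}
Put $\eta=R/N$ for the monomial link and $\eta=\sqrt{R/N}$ otherwise.

\begin{proposition}\label{prop:approx}
In the independent model with $N\ge R$, every unit $h^*$ satisfies $\|\TT-(h^*)^{\otimes s}\|\le C_f\,\eta$, where $C_f$ depends only on $f$.
\end{proposition}

At a random initialization the signal in the gradient has size $d^{-(s-1)/2}$, which can be far smaller than $\eta$. The flow succeeds nonetheless. Write
\[
\chi=\frac{(s-1)(s-2)}{s}.
\]

\begin{theorem}\label{thm:learning}
For every link $f$ and $\delta\in(0,1)$ there is $C=C(f,\delta)$ with the following property. Consider the independent model with $N\ge CR$ and any unit $h^*$, and start~\eqref{eq:flow} at a uniformly random unit vector. With probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*)]
\item for all $\epsilon\in(0,1/2)$ and $t\ge C\big(d^{\chi}+\log(d/\epsilon)\big)$, we have $\min_{\omega^s=1}\|h_t-\omega h^*\|\le C\eta+\epsilon$;
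\item for all $t\le d^\chi/C$, we have $|\ip{h_t}{h^*}|\le C\|h_t\|/\sqrt d$.
\end{enumerate}
\end{theorem}

The sufficient set size $C(2q)^k$ does not depend on $D$. For scalars, the theorem gives vanishing error at every degree $k=o(N)$, with no repulsion between the elements.

\begin{remark}\label{rem:scalar}
The same analysis applies to the flow of~\cite{zb}. Fix $s\ge3$. From a unit initialization with small correlation $r_0$, they bound the learning time by $O(r_0^{-4s})$. Under their assumptions, the time to reach correlation $1/2$ is in fact $\Theta(r_0^{-2\chi})$. For $s=3$ this replaces $r_0^{-12}$ by $r_0^{-4/3}$. See Appendix~\ref{app:learning}.
\end{remark}

Combining the two directions locates the threshold.

\begin{corollary}[Optimal error for the quadratic link]\label{cor:sharp}
For the quadratic link, $k\ge2$ and $D\ge6N^2$,
\[
\inf\,\bias\ \asymp\ \min\left\{1,\ \frac1N\binom{2k}{k}\right\}.
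\]
The infimum is over all input distributions and normalizations, the implied constants are universal, and the independent model attains this order.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i) with $r=1$ and $j=k$. As the bias is at most $\sqrt2$, for the upper bound we may assume that $B_k/N$ is below a small constant. Then $D\ge k$, so Theorem~\ref{thm:learning} applies with $\delta=1/2$ and $\eta\le12B_k/N$. A successful trajectory is bounded, and any of its limit points is a critical point of $L$ within $C\eta$ of $\pm h^*$. Normalizing it and adjusting its sign gives a stationary vector within $2C\eta$ of $h^*$.
\end{proof}

Set $k^*=\log_4N+\frac12\log_4\log N$, and let $N$ and $D/N^2$ tend to infinity. If $k-k^*\to-\infty$, gradient flow in the independent model recovers any given quadratic teacher with vanishing error and probability tending to one. If $k-k^*\to+\infty$, every model has a teacher to which all minimizers are asymptotically orthogonal. Among unitarily invariant normalizations, the same transition occurs at $N\asymp\Lambda_k$ whenever $D\ge k$. It is therefore at $k^*$ as soon as $D\ge k^2$.

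\section{Discussion}

\subsection{Extensions}

For a monomial link with $s\ge3$ in high dimension, our bounds place the threshold between $\log_{2s}N-O(1)$ and $(1+o(1))\log_4N$. We do not know the right constant. There is also a gap between the two set sizes in Theorem~\ref{thm:exact}. Finally, a lower bound on $m$ is needed for Theorem~\ref{thm:kurtosis} to be informative, but we do not know whether the scale $N^2$ is the right one.

\subsection{Limitations}

Our lower bounds concern the correlation loss, and are not information theoretic. The squared loss with matching links is always minimized at $h^*$, and we make no claim about its dynamics. The bounds are worst case over $h^*$, just as the guarantee of~\cite{zb} holds for all $h^*$, so typical teachers may be easier. Theorem~\ref{thm:lower} is stated for monomial links, which suffices to rule out a guarantee for all links of a given information exponent.

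We also take the student and the teacher to share the feature space $\HH_k$, whereas~\cite{zb} allows an analytic activation. Signed combinations of distributions, as in~\cite{zbsep}, are not covered. Like theirs, our positive result is for the population flow.

\section{Conclusion}

For scalars, a well chosen distribution makes pooled features behave exactly like Gaussians up to polynomial degree. For high-dimensional vectors, the pooled features are the entries of a tensor of rank at most $N$, and dependence between the elements cannot hide this from the fourth moment. The learning guarantee of~\cite{zb} extends to this setting up to logarithmic degree and no further. Reaching higher degrees will require changing the loss or the student.

\appendix

\section{Proof of Proposition~\ref{prop:bias}}

Rescaling the normalization changes neither the bias nor $\lambda$, so assume $K_+=1$. Then $\|Z_h\|_{L^{2s}}\le\|h\|$ for all $h$. For unit vectors $a,u$ define $V(a,u)$ by
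\[
\ip{v}{V(a,u)}=\E\big[Z_vZ_u^{s-1}\overline{Z_a}^{\,s}\big].
\]
This is a positive multiple of $\TT[u]$ for the teacher $a$. H\"older's inequality, with a telescoping sum for $Z_u^{s-1}-Z_a^{s-1}$, gives
\[
\|V(a,u)\|\le1,\qquad\|V(a,u)-V(a,a)\|\le(s-1)\|u-a\| .
\]
Let $b$ be the bias. For each unit $a$ there is a unit $u$ with $\|u-a\|\le b$ and $V(a,u)=cu$, where $|c|\le1$. Hence $\|V(a,a)-ca\|\le sb$. For unit $v\perp a$, the derivative of $K$ at $a$ along $v$ thus satisfies
\[
|\partial_vK(a)|=2s\,|\re\ip{v}{V(a,a)}|\le2s^2b .
\]
Since $K$ ignores phases, a maximizer $a$ is joined to some minimizer by an arc $t\mapsto a\cos t+v\sin t$, with $v\perp a$ and length at most $\pi/2$. Its velocity is orthogonal to its position throughout. Integrating gives $1-K_-\le\pi s^2b$. \qed

\section{Proof of Theorem~\ref{thm:kurtosis}}\label{app:kurtosis}

We use two standard facts. By Wick's formula, a standard complex Gaussian vector $u$ has $\E[u^{\otimes n}(u^{\otimes n})^\dagger]$ equal to the sum of the $n!$ operators that permute tensor factors. By Cauchy--Schwarz, a matrix $M$ of rank at most $N$ satisfies
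\begin{equation}\label{eq:rank}
\Tr\big[(MM^\dagger)^2\big]\ge\|M\|^4/N,\qquad\text{and, if it is square,}\qquad|\Tr M|^2\le N\|M\|^2 .
\end{equation}
Let $T=\sum_ny_n^{\otimes j}$. By polarization, its entries are in $L^4$. For $0\le i\le j$, let $T_i$ be $T$ reshaped into an $m^i\times m^{j-i}$ matrix, which has rank at most $N$. Put $\rho_i=T_iT_i^\dagger$ and $\Sigma_i=\E\rho_i$.

\paragraph{Choosing a basis.}
Apply Lemma~\ref{lem:scaling} to $\Psi(u_1,\dots,u_j)=\sum_n\prod_i(u_i\cdot y_n)\in L^2$, and replace $y_n$ by $(e_a\cdot y_n)_{a\le m}$. This only reparametrizes the family $\{P(u)\}$. So we may assume $\Sigma_1=I/m$, and then $\Tr\Sigma_i=\E\|T\|^2=1$ for every $i$.

\paragraph{Averaging over directions.}
Let $T'$ be a second symmetric tensor, with polynomial $P'$ and matrices $\rho_i'$. Expand $\E_u|P(u)P'(u)|^2$ by Wick's formula. Exactly $j!^2\binom ji^2$ permutations match $i$ indices of $T$ with indices of $\overline{T'}$. By symmetry, each contributes
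\[
\sum_{a,b\in[m]^i}\ \sum_{c,e\in[m]^{j-i}}T_{ac}\overline{T_{bc}}\,T'_{be}\overline{T'_{ae}}=\Tr(\rho_i\rho_i').
\]
Therefore
\begin{equation}\label{eq:wick}
\E_u|P(u)|^2|P'(u)|^2=j!^2\sum_{i=0}^j\binom ji^2\Tr(\rho_i\rho_i'),\qquad\text{where }\sum_{i=0}^j\binom ji^2=B_j .
\end{equation}

\paragraph{The fourth moment.}
Take $T'=T$. For $i=0$ and $i=j$ the trace equals $\|T\|^4$. The other traces are at least $\|T\|^4/N$ by~\eqref{eq:rank}. As $\E\|T\|^4\ge1$,
\begin{equation}\label{eq:num}
\E_u\E|P(u)|^4\ge j!^2\big(2+(B_j-2)/N\big).
\end{equation}

\paragraph{The variance.}
We claim that
\begin{equation}\label{eq:schmidt}
\Sigma_i\preceq(N/m)\,I\qquad\text{for }1\le i\le j .
\end{equation}
Reshape a unit vector $w\in\C^{m^i}$ into an $m\times m^{i-1}$ matrix $W$, and reshape the columns of $T_i$ in the same way into matrices $S_c$. Each $S_c$ is a linear combination of the $y_n^{\otimes i}$, so it has rank at most $N$. Moreover $\sum_cS_cS_c^\dagger=\rho_1$. By~\eqref{eq:rank},
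\[
w^\dagger\rho_iw=\sum_c|\Tr(W^\dagger S_c)|^2\le N\sum_c\|W^\dagger S_c\|^2=N\Tr(W^\dagger\rho_1W).
\]
Taking expectations proves~\eqref{eq:schmidt}, and hence $\Tr(\Sigma_i^2)\le N/m$ for $i\ge1$. Now let $T'$ in~\eqref{eq:wick} be an independent copy of $T$:
\begin{equation}\label{eq:den}
\E_u\big(\E|P(u)|^2\big)^2=j!^2\sum_{i=0}^j\binom ji^2\Tr(\Sigma_i^2)\le j!^2\,(1+B_jN/m).
\end{equation}
The supremum of the kurtosis is at least the ratio of the left sides of~\eqref{eq:num} and~\eqref{eq:den}. \qed

\section{Proof of Theorem~\ref{thm:exact}}

\paragraph{Necessity.}
Suppose that the bias is zero. Every unit $h$ is then stationary for itself, so $\E[Z_vZ_h^{s-1}\overline{f(Z_h)}]=0$ whenever $v\perp h$. Replace $h$ by $e^{it}h$. The terms of $f$ have distinct frequencies in $t$, so each vanishes separately. Thus the monomial link also has zero bias, and $\lambda=1$ by Proposition~\ref{prop:bias}. Identity~\eqref{eq:hermite} gives $\lambda=1$ directly.

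By Lemma~\ref{lem:tilt}(i), there is a reweighting with $\tilde\E|\tilde Z_h|^4=2c\|h\|^4$ for some $c>0$. Polarizing,
\begin{equation}\label{eq:gauss4}
\tilde\E\big[\tilde Z_{h_1}\tilde Z_{h_2}\overline{\tilde Z_{h_3}\tilde Z_{h_4}}\big]
=c\,\big(\ip{h_1}{h_3}\ip{h_2}{h_4}+\ip{h_1}{h_4}\ip{h_2}{h_3}\big).
\end{equation}
Let $m=\dim\HH_{\lfloor k/2\rfloor}$. Applied to multiplication $\HH_{\lfloor k/2\rfloor}\times\HH_{\lfloor k/2\rfloor}\to\HH_k$, Lemma~\ref{lem:scaling} gives a basis with $\sum_b\ip{e_ae_b}{e_{a'}e_b}=\delta_{aa'}/m$. The matrix $H_{ab}=\tilde Z_{e_ae_b}$ is a scalar multiple of $\sum_ne_a(x_n)e_b(x_n)$, so its rank is at most $N$. We have
\[
\tilde\E\Tr\big[(HH^\dagger)^2\big]=\sum_{a,a',b,b'}\tilde\E\big[H_{ab}H_{a'b'}\overline{H_{a'b}H_{ab'}}\big]=\frac{2c}m,
\]
since each pairing in~\eqref{eq:gauss4} contributes $c/m$. In $\tilde\E\|H\|^4$, one pairing contributes $c$ and the other is nonnegative. So~\eqref{eq:rank} gives $2c/m\ge c/N$, that is, $N\ge m/2$.

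\paragraph{Sufficiency.}
Let $v(x)\in\C^d$ list the values at $x$ of an orthonormal basis of $\HH_k$. Let $S_n$ be the Zariski closure of the image of $(x_1,\dots,x_n)\mapsto\sum_iv(x_i)$, with $S_0=\{0\}$. These varieties are irreducible, and they are nested because $v(0)=0$.

If $\dim S_{n+1}=\dim S_n$, then $S_{n+1}=S_n$. In that case $S_n+tv(x)\subseteq S_n$ for every positive integer $t$, and hence for every $t\in\C$ because $S_n$ is Zariski closed. The vectors $v(x)$ span $\C^d$, so $S_n=\C^d$. The dimension thus grows strictly until it reaches $d$, and $S_N=\C^d$ for $N\ge d$.

By Chevalley's theorem, a polynomial map with Zariski dense image covers a nonempty Zariski open set, which has full Lebesgue measure. Draw a standard complex Gaussian vector in $\C^d$, and let $X$ be a measurably chosen preimage. Then $p(X)$ is standard complex Gaussian, and~\eqref{eq:hermite} is Wick's formula. \qed

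\section{Proof of Theorem~\ref{thm:lower}}

Fix a basis $e_1,\dots,e_m$ of $\HH_r$. Consider a reweighting $\tilde Z_h=c(X)Z_h$, as in Lemma~\ref{lem:tilt}, under which every nonzero $h$ has a positive and finite fourth moment. Put $y_n=c(X)^{1/j}(e_a(x_n))_{a\le m}$. Then $P(u)=\tilde Z_h$ for $h=(\sum_au_ae_a)^j\in\HH_k$, and Theorem~\ref{thm:kurtosis} gives
\begin{equation}\label{eq:apply}
\sup_{h\ne0}\kurt\tilde Z_h\ge\frac{2+(B_j-2)/N}{1+B_jN/m}.
\end{equation}

\subsection{Part (i)}

Let $\epsilon=1-\lambda^{2s}$ and $a=B_j/(6N)$. By Proposition~\ref{prop:bias} it suffices to show $\epsilon\ge c_s\min\{1,a\}$, so we may assume $\epsilon$ is small enough for Lemma~\ref{lem:tilt}(i). Since $B_j\ge6$, we have $(B_j-2)/N\ge4a$. Since $m\ge6N^2$, we have $B_jN/m\le a$. The lemma and~\eqref{eq:apply} give
\[
2(1+C_s\epsilon)\ge\frac{2+4a}{1+a},\qquad\text{so}\qquad C_s\epsilon\ge\frac a{1+a}.
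\]

\subsection{Part (ii)}

The right side of~\eqref{eq:apply} is at least $(B_j/N)/(1+B_jN/m)=1/\theta$. If $\lambda>0$, Lemma~\ref{lem:tilt}(ii) therefore gives
\begin{equation}\label{eq:lambda}
\lambda^4\le s^2\theta ,
\end{equation}
and for $\lambda=0$ this is trivial. Since $\lambda^{2s}\le\lambda^4$, Proposition~\ref{prop:bias} gives the bound on the bias.

We now construct the teacher. Assume $K_+=1$, and put $t=(s^2\theta)^{1/12}$, so that $\lambda\le t^3$. We may assume that $t$ is small in terms of $s$, as the claim is otherwise trivial. Let $u$ maximize and $a$ minimize $K$ on the unit sphere, and set
\[
h^*=\frac{a+tu}{\|a+tu\|}.
\]
Then $Z_{h^*}$ is a positive multiple of $Y=Z_u+Z_a/t$, and $\|Y-Z_u\|_{L^{2s}}\le t^2$.

Optimizing~\eqref{eq:loss} over the norm and phase of $h$ shows that the direction $v$ of a global minimizer maximizes $|\E Z_v^s\overline Y^{s}|$ over unit vectors. By H\"older's inequality, this quantity is $1-O(t^2)$ at $u$, and is at most $\|Z_v\|_{L^{2s}}^s(1+t^2)^s$ at $v$. Hence $\|Z_v\|_{L^{2s}}\ge1-O(t^2)$. On the other hand, splitting $v$ along $a$ and $a^\perp$ gives
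\[
\|Z_v\|_{L^{2s}}\le t^3+\sqrt{1-|\ip va|^2}.
\]
So $|\ip va|=O(t)$, and $|\ip v{h^*}|\le(|\ip va|+t)/(1-t)=O(t)$.

\subsection{Part (iii)}

The argument above used only~\eqref{eq:lambda}. It suffices to prove that inequality with $\theta=N/\Lambda_k$, and we may assume $N\le\Lambda_k$. The unitary group acts irreducibly on $\PP_k$. After rescaling, the normalization therefore agrees on $\PP_k$ with the Frobenius norm. Let $T=\sum_nx_n^{\otimes k}$. Averaging $K$ over the unit sphere of $\PP_k$ gives
\[
K_-\le\binom{d_k+s-1}{s}^{-1}\E\|T\|^{2s}\le s!\,d_k^{-s}\,\E\|T\|^{2s}.
\]
Next average over the unit vectors $h(x)=(u\cdot x)^k$ with $u\sim\mu$, and write $Y=|Z_h|^2$. A standard complex Gaussian $g\in\C^D$ has $\E\|g\|^{2i}=i!\,d_i$. For fixed $X$, Wick's formula, \eqref{eq:wick} and~\eqref{eq:rank} thus give
\[
\E_uY=\frac{\|T\|^2}{d_k},\qquad\E_uY^2\ge\frac{k!^2B_k\|T\|^4}{N(2k)!\,d_{2k}}=\frac{\Lambda_k}N\,(\E_uY)^2 .
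\]
Moments are log-convex, so $\E_uY^s\ge(\Lambda_k/N)^{s-1}(\E_uY)^s$. Hence
\[
K_+\ge(\Lambda_k/N)^{s-1}d_k^{-s}\,\E\|T\|^{2s}.
\]
It follows that $\lambda^{2s}\le s!\,\theta^{s-1}$, and so $\lambda^4\le s^2\theta^{2(s-1)/s}\le s^2\theta$. \qed

\section{Proof of Proposition~\ref{prop:approx}}

Identify $h$ isometrically with $\phi=\sqrt Nh\in L^2(\mu)$. Define a linear map $\Gamma_l:\HH_k^{\otimes l}\to L^2(\mu^N)$ by
\[
\Gamma_l(h_1\otimes\dots\otimes h_l)=\prod_{i=1}^lZ_{h_i}=N^{-l/2}\sum_{n_1,\dots,n_l}\ \prod_{i=1}^l\phi_i(x_{n_i}).
\]
As in the Hoeffding decomposition, write $\Gamma_l=\sum_b\Gamma_{l,b}$, where $\Gamma_{l,b}$ keeps the tuples with exactly $b$ distinct indices. No $\phi_i$ has a constant term, and $\mu$ is invariant under $x\mapsto e^{it}x$. Terms that involve different sets of elements are therefore orthogonal.

For a fixed tuple with $b$ distinct indices, the map to $\prod_i\phi_i(x_{n_i})$ is a tensor product of $b$ multiplication maps. Its squared operator norm is at most $R^{l-b}$ by Lemma~\ref{lem:mult}. There are at most $N^b$ sets of $b$ indices, and at most $b^l$ tuples for each. Hence
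\begin{equation}\label{eq:gamma}
\|\Gamma_{l,b}\|_{\mathrm{op}}^2\le b^{2l}(R/N)^{l-b}.
\end{equation}
For any $S\in\HH_k^{\otimes s}$, the same orthogonality gives
\[
\ip S\TT=\sum_{l=s}^q\frac{\overline{\alpha_l}}{\sqrt{s!\,l!}}\sum_{b=1}^s\big\langle\Gamma_{s,b}S,\ \Gamma_{l,b}(h^*)^{\otimes l}\big\rangle .
\]
The term $l=b=s$ equals $\ip S{(h^*)^{\otimes s}}\prod_{i<s}(1-i/N)$, and the product is $1+O(1/N)$. By~\eqref{eq:gamma}, every other term is $O\big((R/N)^{(l+s-2b)/2}\|S\|\big)$. This exponent is at least $1/2$, and it is at least $1$ when $l=s$. As $R\ge1$, the supremum over unit $S$ gives the claim. \qed

\section{Proof of Theorem~\ref{thm:learning}}\label{app:learning}

We verify the hypotheses of Lemma~\ref{lem:flow}. Let $\EE=\TT-(h^*)^{\otimes s}$. Write $h_0=y_0/G$, where $y_0$ is standard complex Gaussian in $\HH_k$ and $G=\|y_0\|$. Each of the following holds with probability at least $1-\delta/3$, with constants depending only on $f$ and $\delta$.

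First, $G^2\asymp d$, since $G^2$ is a sum of $d$ independent exponential variables.

Second, condition (a) holds with some $\beta=\beta(s,\delta)$. Indeed, $z_0=\ip{y_0}{h^*}$ is a standard complex Gaussian, so almost surely $z_0^s\notin(-\infty,0]$.

Third, condition (b) holds with $\gamma=O(\eta)$. Let $\EE_i$ be the contraction of $\EE$ with $i$ copies of $y_0$. These copies are either all conjugated or all unconjugated, so Wick's formula produces no partial traces, and
\[
\E\|\EE_i\|^2=i!\,\|\EE\|^2 .
\]
By Markov's inequality and Proposition~\ref{prop:approx}, $\gamma:=\max_{0\le i<s}\|\EE_i\|=O(\eta)$ with the required probability. For every $\xi$,
\[
\|\EE[y_0+\xi]\|\le\sum_{i=0}^{s-1}\binom{s-1}i\|\EE_i\|\,\|\xi\|^{s-1-i}\le\gamma(1+\|\xi\|)^{s-1}.
\]
The assumption $N\ge CR$ makes $\gamma$ as small as the lemma requires, and both claims follow. \qed

\paragraph{The scalar setting of Remark~\ref{rem:scalar}.}
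In~\cite{zb}, the vector $h=Aw$ follows~\eqref{eq:flow} on the range of $A$, with $\TT=(P_Ah^*)^{\otimes s}$ and $P_A$ the projection onto that range. Their assumptions include $\|h_0\|=1$, $\delta_A:=1-\|P_Ah^*\|^2=O(r_0^4)$, and $\cos s\theta_0\ge1/2$, where $\ip{h_0}{h^*}=r_0e^{i\theta_0}$. Apply Lemma~\ref{lem:flow} with target $P_Ah^*/\|P_Ah^*\|$ and $G=\sqrt{1-\delta_A}/r_0$, so that $z_0=e^{i\theta_0}$. Then (a) holds with $\beta=1$, and (b) holds with $\gamma=s\delta_A$. For $s\ge3$ we have $\log(1+G)=O(G^{2\chi})$, so the two time bounds match.

\section{Auxiliary Lemmas}

\subsection{Scaling and Reweighting Lemmas}

\begin{lemma}\label{lem:scaling}
Let $V$ be a complex vector space of dimension $m$. Let $\Psi$ be a symmetric $j$-linear map from $V$ to a Hilbert space, with $\Psi(v,\dots,v)\neq0$ for all $v\ne0$. Then $V$ has a basis $e_1,\dots,e_m$ such that
\[
M_{ac}:=\sum_{b_2,\dots,b_j}\big\langle\Psi(e_a,e_{b_2},\dots,e_{b_j}),\Psi(e_c,e_{b_2},\dots,e_{b_j})\big\rangle=\frac{\delta_{ac}}m .
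\]
\end{lemma}

\begin{proof}
Identify $V$ with $\C^m$, and minimize $\Tr M$ over bases of determinant one. By compactness of the sphere,
\[
\Tr M\ge\sum_a\|\Psi(e_a,\dots,e_a)\|^2\ge c\sum_a\|e_a\|^{2j}
\]
for some $c>0$, so the minimum is attained and positive. For a traceless Hermitian matrix $Y$, replace $e_a$ by $\sum_c(e^{tY})_{ac}e_c$. The derivative of $\Tr M$ at $t=0$ is $2j\Tr(YM)$, and it must vanish. So the Hermitian matrix $M$ is a positive multiple of the identity. Rescale the basis.
\end{proof}

A \emph{reweighting} consists of a new law for $X$, with expectation $\tilde\E$, and a positive function $c(X)$. We write $\tilde Z_h=c(X)Z_h$, and compute its kurtosis under the new law.

\begin{lemma}\label{lem:tilt}
Let $\epsilon=1-\lambda^{2s}$. In each case below, there is a reweighting with the stated property and with $0<\tilde\E|\tilde Z_h|^4<\infty$ for all $h\ne0$.
\begin{enumerate}[label=(\roman*)]
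\item If $\epsilon\le c_s$, then $\kurt\tilde Z_h\le2(1+C_s\epsilon)$ for all $h\neq0$. If $\epsilon=0$, then moreover $\tilde\E|\tilde Z_h|^4$ is constant on the unit sphere.
\item If $\lambda>0$, then $\kurt\tilde Z_h\le s^2\lambda^{-4}$ for all $h\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $K_+=1$.

(i) The function $Q(h)=K(h)-\|h\|^{2s}$ is a real homogeneous polynomial of degree $2s$ on $\mathbb R^{2d}$, bounded by $\epsilon$ on the sphere. By the polarization formula, its symmetric multilinear form is at most $C_s\epsilon$ on unit vectors. Every partial derivative of $Q$, of any order, is thus $O_s(\epsilon)$ on the sphere. Let $\Delta=\sum_i\partial_i\bar\partial_i$ in orthonormal coordinates. Then $|\Delta^{s-l}Q|=O_s(\epsilon\,d^{s-l})$ on the sphere, while
\[
\Delta|Z_h|^{2l}=l^2\|p\|^2|Z_h|^{2l-2},\qquad\Delta\|h\|^{2l}=l(d+l-1)\|h\|^{2l-2}.
\]
Applying $\Delta^{s-l}$ to $K$ gives, for unit $h$ and $l=0,1,2$,
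\[
J_l(h):=\E\big[\|p\|^{2(s-l)}|Z_h|^{2l}\big]=\frac{l!}{s!}\,\frac{(d+s-1)!}{(d+l-1)!}\,\big(1+O_s(\epsilon)\big).
\]
Give the new law density $\|p\|^{2s}/J_0$, and take $c=1/\|p\|$. Then $\tilde\E|\tilde Z_h|^{2l}=J_l(h)/J_0$, and the kurtosis is $J_0J_2/J_1^2=\frac{2d}{d+1}(1+O_s(\epsilon))$.

(ii) Among positive semidefinite operators $\Pi$ of trace one on $\HH_k$, choose one that minimizes $J=\E W^s$, where $W=\ip{\Pi p}p$. Let $g$ be a complex Gaussian vector with covariance $\Pi$. Given $X$, the variable $Z_g$ is Gaussian with variance $W$, so
\[
s!\,J=\E_gK(g)\ge K_-\,\E\|g\|^{2s}\ge\lambda^{2s}.
\]
Moving $\Pi$ towards the projection onto a unit vector $h$ cannot decrease $J$. Differentiating gives $\E[W^{s-1}|Z_h|^2]\ge J$. Give the new law density $W^s/J$, and take $c=W^{-1/2}$. For unit $h$,
\[
\tilde\E|\tilde Z_h|^2\ge1,\qquad\tilde\E|\tilde Z_h|^{2s}\le1/J\le s!\,\lambda^{-2s}.
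\]
Hence the kurtosis is at most $(s!)^{2/s}\lambda^{-4}\le s^2\lambda^{-4}$.
\end{proof}

\subsection{Multiplication Lemma}

\begin{lemma}\label{lem:mult}
Give $\HH_k$ the norm of $L^2(\mu)$, and let $R$ be as in~\eqref{eq:R}. For $1\le b\le q$, the multiplication map $M_b:\HH_k^{\otimes b}\to L^2(\mu)$ satisfies $\|M_b\|_{\mathrm{op}}^2\le R^{b-1}$.
\end{lemma}

\begin{proof}
The case $b=1$ is trivial. The spaces $\PP_j$ are mutually orthogonal, and a form of degree $j$ with symmetric tensor $S$ has squared $L^2(\mu)$ norm $\|S\|^2/d_j$. Multiplying forms symmetrizes their tensor product, which does not increase the Frobenius norm. On $\PP_{j_1}\otimes\dots\otimes\PP_{j_b}$, the squared norm of $M_b$ is therefore at most
\[
w(j_1,\dots,j_b)=\frac{d_{j_1}\cdots d_{j_b}}{d_t},\qquad t=j_1+\dots+j_b .
\]
By Cauchy--Schwarz within each total degree,
\[
\|M_b\|_{\mathrm{op}}^2\le\max_t\sum_{\substack{j_1+\dots+j_b=t\\1\le j_i\le k}}w(j_1,\dots,j_b).
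\]
Since $w\le t!/(j_1!\cdots j_b!)$, the sum is at most $b^{bk}$. This is at most $(2b)^{k(b-1)}$, because $b\le2^{b-1}$. If $D=1$, then $w=1$ and the sum has at most $k^{b-1}$ terms.

Finally, let $b=2$ and $D\ge k$. The ratio $d_{j+1}/d_j=(D+j)/(j+1)$ is nonincreasing, so $w$ is nondecreasing in each argument. Thus $w(j_1,j_2)\le\Lambda_{\max(j_1,j_2)}$, and the sum is at most $2\sum_{j=1}^k\Lambda_j$. For $1\le j<D$,
\[
\frac{\Lambda_{j+1}}{\Lambda_j}=\frac{2(2j+1)}{j+1}\cdot\frac{D+j}{D+2j}\cdot\frac{D+j}{D+2j+1}\ge3\cdot\frac23\cdot\frac35=\frac65 .
\]
Hence $2\sum_{j=1}^k\Lambda_j\le12\Lambda_k$.
\end{proof}

\subsection{Dynamics Lemma}

\begin{lemma}\label{lem:flow}
Consider~\eqref{eq:flow} in a finite-dimensional Hilbert space, with a unit vector $h^*$ and a symmetric tensor $\TT=(h^*)^{\otimes s}+\EE$. Let $h_0=y_0/G$ with $G=\|y_0\|$, and put $z_0=\ip{y_0}{h^*}$. Suppose that for some $\beta\in(0,1]$ and $\gamma\ge0$:
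\begin{enumerate}[label=(\alph*)]
\item $|z_0|\le1/\beta$, and $|z_0^s+a|\ge\beta$ for all real $a\ge0$;
\item $\|\EE[y_0+\xi]\|\le\gamma(1+\|\xi\|)^{s-1}$ for all $\xi$.
\end{enumerate}
There is $C=C(s,\beta)$ such that, if $\gamma\le1/C$ and $\epsilon\in(0,1/2)$, then
\begin{align*}
\min_{\omega^s=1}\|h_t-\omega h^*\|&\le C\gamma+\epsilon&&\text{for }t\ge C\big(G^{2\chi}+\log\tfrac{1+G}\epsilon\big),\\
|\ip{h_t}{h^*}|&\le C\|h_t\|/G&&\text{for }t\le G^{2\chi}/C .
\end{align*}
\end{lemma}

\begin{proof}
Implied constants depend only on $s$ and $\beta$. Note that $G\ge|z_0|\gtrsim1$. The flow exists for all $t\ge0$, since $L$ is coercive and decreases along it.

\paragraph{Removing the regularizer.}
Put $\rho_t=G^{-1}\exp(-\int_0^t\|h\|^{2s-2})$ and $y=h/\rho$, so that $\dot y=\rho^{s-2}\TT[y]$. Define
\[
z=\ip y{h^*},\quad y^\perp=y-zh^*,\quad\zeta=z^s,\quad U=\rho^{-s},\quad\tau=1+\re(\zeta-\zeta_0).
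\]
While $z\neq0$, differentiation gives
\begin{equation}\label{eq:odes}
\dot\zeta=s\rho^{s-2}|z|^{2s-2}(1+e),\qquad\|\dot y^\perp\|\le\rho^{s-2}\|\EE[y]\|,\qquad\dot U=s\rho^{s-2}\|y\|^{2s-2},
\end{equation}
where $|e|\le\|\EE[y]\|/|z|^{s-1}$. Without the perturbation, $\zeta$ moves along the horizontal ray $\zeta_0+\tau-1$. By (a), $|\zeta_0+\tau-1|\asymp\tau$ for $\tau\ge1$.

\paragraph{The perturbation stays small.}
Fix a small constant $\kappa\le1/2$. For small $\gamma$, the inequality
\begin{equation}\label{eq:boot}
\|\EE[y]\|<\kappa|z|^{s-1}
\end{equation}
holds at time zero. Let $[0,t_1)$ be the maximal interval on which it holds. On this interval $\tau$ is strictly increasing, and we use it as the clock. By~\eqref{eq:odes}, $|d\im\zeta/d\tau|\le2\kappa$, so
\[
|\zeta-(\zeta_0+\tau-1)|\le2\kappa\tau .
\]
For small $\kappa$ this gives $|z|\asymp\tau^{1/s}$. Then $\|dy^\perp/d\tau\|\lesssim\kappa\tau^{1/s-1}$, and so $\|y^\perp-y_0^\perp\|\lesssim\kappa|z|$. It follows that $1+\|y-y_0\|\lesssim|z|$, and (b) yields $\|\EE[y]\|\le C_1\gamma|z|^{s-1}$.

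Suppose that $C_1\gamma<\kappa$. Since $|z|\gtrsim1$, continuity would extend~\eqref{eq:boot} past any finite $t_1$, so $t_1=\infty$. Repeating the estimates with $C_1\gamma$ in place of $\kappa$, we obtain for all times
\begin{equation}\label{eq:global}
\zeta=\tau+O(1+\gamma\tau),\qquad\|y^\perp\|\le G+O(\gamma|z|),\qquad\|y\|\asymp G+\tau^{1/s}.
\end{equation}
The last lower bound uses $|z|\le\|y\|$ and $G\le\|y\|+\|y-y_0\|\lesssim\|y\|$.

\paragraph{Elapsed time.}
By~\eqref{eq:odes} and~\eqref{eq:global},
\begin{equation}\label{eq:clock}
\frac{dU}{d\tau}=(1+O(\gamma))\Big(\frac{\|y\|}{|z|}\Big)^{2s-2}\asymp1+G^{2s-2}\tau^{2/s-2},\qquad\frac{dt}{d\tau}\asymp U^{1-2/s}\tau^{2/s-2},
\end{equation}
and $U=G^s$ at $\tau=1$. If $s=2$, this gives $t\asymp\log\tau$. If $s\ge3$, then $\tau^{2/s-2}$ is integrable on $[1,\infty)$. In that case $U\lesssim G^{2s-2}+\tau$ always, and $U\gtrsim G^{2s-2}$ for $\tau\ge2$. Since $(2s-2)(1-2/s)=2\chi$, in both cases
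\begin{equation}\label{eq:time}
t(\tau)\lesssim G^{2\chi}+\log\tau,\qquad t(3)\gtrsim G^{2\chi}.
\end{equation}
For $\tau\le3$ we have $|\ip h{h^*}|/\|h\|=|z|/\|y\|\lesssim1/G$. This proves the second claim.

\paragraph{Convergence.}
Put $\vartheta=\gamma+G^{2s-2}\tau^{-1/s}$. By~\eqref{eq:global}, $\|y^\perp\|/|z|\lesssim\gamma+G\tau^{-1/s}\lesssim\vartheta$. Since $G\gtrsim1$ and $\tau\ge1$, the first of these bounds and~\eqref{eq:clock} give $dU/d\tau=1+O(\vartheta)$. Integrating, $U=\tau(1+O(\vartheta))$. Once $\vartheta$ is small, we therefore have
\[
\ip h{h^*}^s=\frac\zeta U=1+O(\vartheta),\qquad\|h-\ip h{h^*}h^*\|=|\ip h{h^*}|\,\frac{\|y^\perp\|}{|z|}=O(\vartheta).
\]
So $h$ is within $O(\vartheta)$ of $\omega h^*$ for some $s$th root of unity $\omega$. Finally, if $t\ge C(G^{2\chi}+\log\frac{1+G}\epsilon)$ with $C$ large, then~\eqref{eq:time} forces $G^{2s-2}\tau^{-1/s}$ below any prescribed constant multiple of $\epsilon$. This proves the first claim.
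\end{proof}

\end{document}
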